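\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{How much can observed correlations help test data reuse?\\
Thresholds and lower bounds for jointly normal statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model developer who tests $T$ modifications on one dataset can tailor each of them to the earlier verdicts.
The sequentially rejective graphical procedures (SRGPs) of Feng et al.\ (2022) control the family-wise error rate by spreading alpha over all $2^T-1$ hypotheses that might have been tested, and they recover some power from the correlations between observed models.
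We ask how much these correlations can give, assuming that the statistics are jointly normal with known correlations and that each is compared with a threshold.
We construct thresholds that are valid against every developer, even if exact p-values are released, and that are of order $\sqrt{\log T}$ standard errors when the observed correlation matrix is Markov or equals a prespecified one.
In an explicit example they approve about $T/2$ beneficial modifications, whereas the SRGPs approve $O(\log T)$.
We then prove a converse that holds at every sequence of models.
Any rule that is valid when p-values are released is matched within a factor $O(\log T)$ by a rule built from forecasts of the Cholesky factor, and for this family the factor is sharp up to $\sqrt{\log\log T}$.
Any rule that is valid for binary reports is matched up to logarithmic terms once noise of $O(\sqrt{\log T})$ standard errors is added.
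Both comparisons are with the rule's largest threshold over approval histories.
\end{abstract}

\section{Introduction}

Machine learning models are revised many times after deployment, and in regulated settings each revision has to be shown to be acceptable.
Labeled test data are scarce, so the same test dataset is often used again and again.
Every verdict then tells the developer something about that dataset, and later modifications can exploit its sampling error.

\citet{Feng2022} treat this as a multiple testing problem.
If only approvals and denials are reported, a strategy for $T$ submissions is a binary tree of $2^T-1$ hypotheses.
One path is observed and the other nodes are counterfactual.
They give three sequentially rejective graphical procedures (SRGPs) for this tree.
The first, \texttt{bonfSRGP}, recycles the alpha of approved modifications.
The second, \texttt{fsSRGP}, also uses correlations within a run of denials.
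The third, \texttt{presSRGP}, uses correlations with a sequence of prespecified models.
This leaves open how much a procedure can gain from the correlations that it observes.
The same authors also ask for procedures that can release p-values and confidence intervals.

We study both questions in the normal model from which those procedures compute their thresholds, taking the correlations as known.
The starting point is that the errors along the observed path are linear combinations of independent standard normal innovations, whatever the developer does.
A developer can overfit only by deciding how much weight to put on an innovation \emph{after} learning about it.
The multiplicity that needs correcting therefore comes from how hard these weights are to forecast.

This gives thresholds that are valid against all developers and allow exact p-values to be released.
They are of order $\sqrt{\log T}$ standard errors if the observed correlation matrix is Markov or equals a prespecified matrix, compared with order $\sqrt T$ for a Bonferroni correction over the tree (Theorem~\ref{thm:simple}).
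The models themselves need not be prespecified.
A general version accepts any distribution over forecasts (Theorem~\ref{thm:forecast}).
We give a developer for whom the number of approvals rises from $O(\log T)$ under the three SRGPs to about $T/2$ (Theorem~\ref{thm:power}).

Our main result is that forecasts account for nearly all that threshold rules can gain.
From any rule that is valid when p-values are released, we extract one distribution over forecasts that bounds the rule from below at every sequence of models.
The corresponding forecast rule is larger by a factor of at most $O(\log T)$ (Theorem~\ref{thm:lower}), and almost all of this factor is needed (Theorem~\ref{thm:gap}).
The converse extends to binary reports, with further logarithmic terms and a forecast rule that adds a little noise (Theorem~\ref{thm:binary}).
If a rule depends on the approval history, these lower bounds concern its largest threshold over histories.

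\section{Problem Setup}

Let $g$ be a standard normal vector that represents the sampling error of the test dataset.
A modification is a pair $(\theta,u)$.
The number $\theta\in\R$ is its true improvement in standard errors.
Its \emph{direction} $u$ is a unit vector that plays the role of the normalized influence function.
The $t$-th modification has test statistic
\[
Z_t=\theta_t+\eps_t,\qquad \eps_t=\ip{u_t}{g},
\]
and is unacceptable if $\theta_t\le0$.
The correlation between two fixed modifications is $\ip{u}{u'}$.
We treat this large-sample model as exact.
Directions come from a finite set $\U$, and none of our bounds depend on its size or dimension.

The developer chooses $(\theta_t,u_t)\in\R\times\U$ from the earlier reports and a private random seed independent of $g$.
The two components can be chosen separately, since in large samples a perturbation of order $n^{-1/2}$ moves $\theta$ without changing $u$.
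Under \emph{binary reports} the developer sees the approval history $a_t\in\{0,1\}^{t-1}$.
Under \emph{full reports} it sees $Z_1,\dots,Z_{t-1}$, or equivalently the p-values.

We call $\bu=u_{1:t}=(u_1,\dots,u_t)$, for $t\le T$, a \emph{path}.
A \emph{threshold rule} is a real-valued function $c$, and it approves the $t$-th modification if $Z_t>c(u_{1:t},a_t)$.
It may use the correlations of the observed models with each other and with any fixed models.
SRGPs with given positive weights are rules of this kind.
A rule is \emph{valid} for a type of report if its family-wise error rate (FWER), the probability of approving some unacceptable modification, is at most $\alpha$ for every developer.
Validity under full reports implies validity under binary reports.
We write
\[
\bar c(\bu)=\max_{a}c(\bu,a)
\]
for the threshold that the rule guarantees to a path.

Throughout, $T\ge2$ and $0<\alpha\le1/8$.
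The standard normal tail is $\Pb$, and $C$ denotes universal constants.
Let $\chi$ be the upper $\alpha/2$ quantile of the length of a standard normal vector in $\R^T$, so that $\chi\le\sqrt T+\sqrt{2\log(2/\alpha)}$.
Proofs are in the Appendix.

\subsection{Innovations along the observed path}

Apply the Gram--Schmidt process to $u_1,u_2,\dots$ to obtain orthonormal vectors $e_1,e_2,\dots$.
If $u_t$ lies in the span of its predecessors, let $e_t$ be the $t$-th of $T$ spare coordinate vectors orthogonal to $\U$.
Define the \emph{innovations} $\xi_t=\ip{e_t}{g}$ and the \emph{loadings}
\[
v(u_{1:t})=\big(\ip{u_t}{e_1},\dots,\ip{u_t}{e_t}\big)\in\R^t.
\]
This unit vector is the last row of the Cholesky factor of the observed correlation matrix, and
\begin{equation}
\eps_t=\ip{v(u_{1:t})}{\xi_{1:t}}.
\label{eq:decomp}
\end{equation}
A standard conditioning argument shows that the innovations are independent standard normals for every developer (Lemma~\ref{lem:innov}).
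Adaptivity thus affects the errors only through the loadings.

\subsection{Thresholds for a prespecified correlation structure}

Suppose first that a positive definite $T\times T$ correlation matrix $\Sigma^0$ is prespecified.
Let $v^0_t\in\R^t$ be the $t$-th row of its Cholesky factor.
Let $z^0$ be the upper $\alpha/2$ quantile of the largest coordinate of $N(0,\Sigma^0)$, which is the usual nonadaptive critical value \citep{Westfall1993}.

Alternatively, only the form of the matrix is prespecified.
Put $\rho_t=\ip{u_{t-1}}{u_t}$, and call a path \emph{Markov} if $\ip{u_s}{u_t}=\rho_{s+1}\cdots\rho_t$ for all $s<t$.
This happens, for instance, if every change adds to the influence function a component uncorrelated with the earlier components.
The content and size of each change may be adaptive.
For any path define
\[
\hat v_1=(1),\qquad \hat v_t=\Big(\rho_t\hat v_{t-1},\ \sqrt{1-\rho_t^2}\Big).
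\]
On a Markov path, $u_t-\rho_tu_{t-1}$ is orthogonal to all earlier directions, so $v(u_{1:t})=\hat v_t$.

\begin{theorem}
\label{thm:simple}
Each of the following rules is valid under full reports:
\begin{align}
c(u_{1:t})&=z^0+\chi\,\|v(u_{1:t})-v_t^0\|,\label{eq:filed}\\
c(u_{1:t})&=1+\sqrt{2\log(2T/\alpha)}+\chi\,\|v(u_{1:t})-\hat v_t\|.\label{eq:markov}
\end{align}
\end{theorem}

For $T=50$ and $\alpha=0.1$, the Bonferroni threshold for the tree is $8.24$.
Rule \eqref{eq:filed} gives at most $3.1$ when the matrix is as prespecified, and rule \eqref{eq:markov} gives $4.72$ on every Markov path.

The penalty for a mismatch is steep, but its order cannot be reduced.
In the sign attack of \citet{Dwork2015}, the developer submits $T-1$ orthogonal directions and learns the sign of each error from one bit.
A last modification with loadings $\delta\sign(\xi_s)/\sqrt{T-1}$ for $s<T$ is within $\sqrt2\,\delta$ of the uncorrelated case, yet its mean error is about $0.8\,\delta\sqrt T$.

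\subsection{Thresholds from forecasts of the loadings}

A \emph{forecast} is a real-valued function $h$ on paths.
The number $h(u_{1:s})$ is a guess, made before the $s$-th test is run, of the loading that a later modification will put on $\xi_s$.
Write $h[u_{1:t}]=(h(u_{1:1}),\dots,h(u_{1:t}))$.
For a probability distribution $\Pi$ over forecasts, let
\[
\Pi(\bu,r)=\Pi\big\{h:\ \|v(\bu)-h[\bu]\|\le r\big\}
\]
be the weight of the forecasts that turned out to be accurate to within $r$.
These weights take the place of the node weights of an SRGP.
The \emph{forecast rule} is
\begin{equation}
c_\Pi(\bu)=\inf_{m\in\{0,1,2,\dots\}}\left\{2^{-m}\chi+6\sum_{k=1}^m2^{-k}
\sqrt{\log\frac{2^{k+2}}{\alpha\,\Pi(\bu,2^{-k})^2}}\right\}.
\label{eq:rule}
\end{equation}

\begin{theorem}
\label{thm:forecast}
For every $\Pi$ and every developer with full reports,
\[
\Pr\big(|Z_t-\theta_t|\le c_\Pi(u_{1:t})\text{ for all }t\le T\big)\ge1-\alpha .
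\]
Hence $c_\Pi$ is valid, and the simultaneous confidence intervals $Z_t\pm c_\Pi(u_{1:t})$ may be released.
\end{theorem}

Prespecified models are a special case.
A fixed direction $u^{\rm pres}$ gives the forecast $h(u_{1:s})=\ip{u^{\rm pres}}{e_s}$, whose error is at most $\|u_t-u^{\rm pres}\|$ by Bessel's inequality.
Equal weights on $T$ such forecasts give a threshold of order $\sqrt{\log(T/\alpha)}+\delta\sqrt T$ for any modification within distance $\delta$ of a prespecified one.
A general forecast, however, need not correspond to any fixed model.

\section{Assessing power}

We now compare these rules with the SRGPs for a developer who makes a fresh, history-dependent change at every step.
Fix $\rho\in[0,1)$, and take orthonormal vectors $b_a$ indexed by the histories $a$.
After history $a$, the developer submits
\begin{equation}
u_{()}=b_{()},\qquad u_a=\rho\,u_{a^-}+\sqrt{1-\rho^2}\,b_a,
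\label{eq:tree}
\end{equation}
where $a^-$ is $a$ without its last entry.
Consecutive modifications have correlation $\rho$, which may be close to one.
Put $z=1+\sqrt{2\log(2T^2/\alpha)}$.
Each $\theta_a$ equals $2z$ or $-2z$ according to an independent fair coin.

\begin{theorem}
\label{thm:power}
For this developer, rule \eqref{eq:filed} with $\Sigma^0_{st}=\rho^{|s-t|}$ and rule \eqref{eq:markov} each approve at least $T/2-1$ beneficial modifications in expectation.
Each of \texttt{bonfSRGP}, \texttt{fsSRGP} and \texttt{presSRGP} approves at most $C_\rho\log(T/\alpha)$ modifications in expectation, where $C_\rho$ depends only on $\rho$.
This holds for all node weights, edge weights and $T$ prespecified models that are chosen without knowledge of the coins.
\end{theorem}

The gap is not caused by the counterfactual correlations being hidden.
When $\rho=0$, the $2^T-1$ errors in the tree are independent, so the exact critical value for their maximum is still of order $\sqrt T$.

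\section{Lower bounds for threshold rules}

\subsection{Full reports}

No rule is best on all paths, since \eqref{eq:filed} can be tuned to any single one.
A lower bound at every path must therefore describe how a rule trades paths off against each other.
The next theorem shows that every such trade-off is governed by a distribution over forecasts.

\begin{theorem}
\label{thm:lower}
Let $c$ be a threshold rule that is valid under full reports.
There is a distribution $\Pi$ over forecasts such that, for every path $\bu$ and every $r>0$,
\begin{equation}
\Pi(\bu,r)\ge2\,\Pb\left(\frac{\bar c(\bu)+1}{r}\right).
\label{eq:lower}
\end{equation}
Consequently, for every path,
\begin{equation}
c_\Pi(\bu)\le C\,\bar c(\bu)\log\left(2+\frac{\sqrt T}{\bar c(\bu)}\right).
\label{eq:complete}
\end{equation}
\end{theorem}

Inequality \eqref{eq:lower} can be rewritten as
\[
\bar c(\bu)\ \ge\ \sup_{r>0}\ r\,\Pb^{-1}\big(\Pi(\bu,r)/2\big)-1 .
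\]
At each resolution $r$, every valid rule thus pays $r$ times a weighted Bonferroni critical value, less one standard error.
The forecast rule pays a sum of such terms over the resolutions, and this is the source of the logarithm in \eqref{eq:complete}.

To prove the theorem, we compute the developer's optimal overfitting strategy by backward induction and write its value as a stochastic integral against \emph{simulated} noise.
The integrand is the forecast.
Its errors along a path define a martingale that cannot exceed $\bar c(\bu)+1$, and the reflection principle then gives \eqref{eq:lower}.

For a fixed Gaussian process, the best sum of the type \eqref{eq:rule} is sharp up to a constant, by the majorizing measure theorem \citep{Talagrand2021}.
One might expect the same here.
However, a developer who must act in sequence may be unable to exploit several resolutions at once.

\begin{theorem}
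\label{thm:gap}
Fix $\alpha$.
There is $\kappa>0$ such that, for infinitely many $T$, there are a set $\U$ and a rule $c(\bu)$, valid under full reports, with
\[
\max_{\bu}\frac{c_\Pi(\bu)}{c(\bu)}\ge\frac{\kappa\log T}{\sqrt{\log\log T}}
\qquad\text{for every }\Pi .
\]
\end{theorem}

\subsection{Binary reports}

A rule that only has to withstand binary reports could in principle be much smaller.
We bound this advantage by showing that a developer can turn one bit into a normally perturbed copy of the error.
Put
\[
L=\sqrt{2\log(16T)},\qquad \tau=2L,\qquad \omega=\sqrt{1+\tau^2}.
\]
Let $\zeta_1,\dots,\zeta_T$ be further independent standard normals.
The statistics $(Z_t+\tau\zeta_t)/\omega$ again follow our model, with noise vector $(g,\zeta)$ and with the observed correlation matrix $\Sigma$ replaced by $(\Sigma+\tau^2I)/\omega^2$.
Let $\tilde v(\bu)$ be their loadings, and define $\tilde\Pi(\bu,r)$ and $\tilde c_\Pi(\bu)$ as before with $\tilde v$ in place of $v$.
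By Theorem~\ref{thm:forecast}, approving when $Z_t+\tau\zeta_t>\omega\,\tilde c_\Pi(u_{1:t})$ controls the FWER even if the perturbed statistics are released.

\begin{theorem}
\label{thm:binary}
Let $c$ be a threshold rule that is valid under binary reports.
There is a distribution $\Pi$ over forecasts such that, for every path $\bu$ and every $r>0$,
\[
\tilde\Pi(\bu,r)\ge2\,\Pb\left(\frac{\bar c(\bu)/\omega+L+1}{r}\right).
\]
Consequently, for every path,
\[
\omega\,\tilde c_\Pi(\bu)\le C\big(\bar c(\bu)+\log(T/\alpha)\big)\log T .
\]
\end{theorem}

The maximum over histories in $\bar c$ matters here.
An SRGP that puts half of its weight on one anticipated history has small thresholds along that history, whatever the correlations.
Theorem~\ref{thm:binary} limits the gain from correlations and says nothing about the gain from anticipating the verdicts.

\section{Related Work}

Union bounds over possible transcripts underlie the Ladder \citep{Blum2015}, the generic holdout \citep{Nakkiran2018} and recent procedures for self-improving agents \citep{Sun2026}.
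\citet{Feng2022} sharpen such bounds using the graphical procedures of \citet{Bretz2009}, and our forecasts generalize their prespecified updates.
Other work obtains smaller corrections when the models are similar \citep{Mania2019} or the analyst is restricted \citep{Zrnic2019}.
Conditional selective inference \citep{Lee2016} uses the values of the other statistics and so falls outside our class of rules.

For jointly normal statistics, adding independent noise gives a worst-case root mean squared error of order $T^{1/4}$ standard errors \citep{Russo2016,Wang2016}.
\citet{Wang2016} prove a matching lower bound within their class of noise-adding protocols.
That bound comes from one least favorable correlation pattern.
The general lower bounds of \citet{Steinke2015}, and of \citet{Cohen2026} for deterministic mechanisms, are also worst-case statements.
Theorems~\ref{thm:lower} and~\ref{thm:binary} concern a narrower class of procedures, but they constrain a rule at all correlation patterns simultaneously.

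Several of our tools are borrowed.
Lemma~\ref{lem:innov} is the usual conditioning argument for adaptive Gaussian measurements \citep[e.g.][]{Bolthausen2014,Wang2016}, and basing inference on the realized path alone follows \citet{Dawid1984}.
Theorem~\ref{thm:forecast} combines the mixture martingale of \citet{Robbins1970} with chaining against a prior \citep{Audibert2007}.
Distributions over forecasts are analogous to the sequential covers of \citet{Rakhlin2015} and, most closely, to the fractional covers and sequential majorizing measures of \citet{Block2021}.
The main technical step, Lemma~\ref{lem:minor}, is a sequential, path-by-path form of Sudakov's minoration \citep[see][]{Talagrand2021}.
Its backward induction with a path-dependent offset is familiar from online learning \citep{Foster2015}.
Treating a Gaussian supremum as a stochastic integral goes back to \citet{Cirelson1976}.

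\section{Conclusion}

For jointly normal statistics with known correlations, the threshold that a rule can guarantee to a sequence of modifications is determined, up to logarithmic terms, by how well the Cholesky loadings can be forecast.
Under binary reports, the matching rule adds a little noise.
A correlation structure that is easy to forecast removes the exponential multiplicity of the hypothesis tree and allows p-values and confidence intervals to be released.

We have not proved finite-sample guarantees for non-normal statistics or estimated correlations.
Such guarantees matter in practice, because errors in the loadings are multiplied by $\sqrt T$.
We have also not characterized binary-report rules history by history, and the logarithmic terms in Theorem~\ref{thm:binary} may not be sharp.

\begin{thebibliography}{99}
\small

\bibitem[Audibert and Bousquet(2007)]{Audibert2007}
J.-Y. Audibert and O. Bousquet.
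Combining PAC-Bayesian and generic chaining bounds.
\emph{J. Mach. Learn. Res.}, 8:863--889, 2007.

\bibitem[Block et~al.(2021)]{Block2021}
A. Block, Y. Dagan, and A. Rakhlin.
Majorizing measures, sequential complexities, and online learning.
\emph{Conference on Learning Theory}, 2021.

\bibitem[Blum and Hardt(2015)]{Blum2015}
A. Blum and M. Hardt.
The Ladder: A reliable leaderboard for machine learning competitions.
\emph{International Conference on Machine Learning}, 2015.

\bibitem[Bolthausen(2014)]{Bolthausen2014}
E. Bolthausen.
An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
\emph{Comm. Math. Phys.}, 325:333--366, 2014.

\bibitem[Boucheron et~al.(2013)]{Boucheron2013}
S. Boucheron, G. Lugosi, and P. Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bretz et~al.(2009)]{Bretz2009}
F. Bretz, W. Maurer, W. Brannath, and M. Posch.
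A graphical approach to sequentially rejective multiple test procedures.
\emph{Stat. Med.}, 28:586--604, 2009.

\bibitem[Cirel'son et~al.(1976)]{Cirelson1976}
B. S. Cirel'son, I. A. Ibragimov, and V. N. Sudakov.
Norms of Gaussian sample functions.
\emph{Proceedings of the Third Japan--USSR Symposium on Probability Theory}, Springer, 1976.

\bibitem[Cohen et~al.(2026)]{Cohen2026}
E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, and E. Tsfadia.
Is randomness necessary for adaptive data analysis?
arXiv:2607.07085, 2026.

\bibitem[Dawid(1984)]{Dawid1984}
A. P. Dawid.
Statistical theory: The prequential approach.
\emph{J. R. Stat. Soc. A}, 147:278--292, 1984.

\bibitem[Dwork et~al.(2015)]{Dwork2015}
C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth.
Preserving statistical validity in adaptive data analysis.
\emph{Symposium on Theory of Computing}, 2015. arXiv:1411.2664.

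\bibitem[Feng et~al.(2022)]{Feng2022}
J. Feng, G. Pennello, N. Petrick, B. Sahiner, R. Pirracchio, and A. Gossmann.
Sequential algorithmic modification with test data reuse.
\emph{Uncertainty in Artificial Intelligence}, PMLR 180:674--684, 2022.

\bibitem[Foster et~al.(2015)]{Foster2015}
D. J. Foster, A. Rakhlin, and K. Sridharan.
Adaptive online learning.
\emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Lee et~al.(2016)]{Lee2016}
J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor.
Exact post-selection inference, with application to the lasso.
\emph{Ann. Statist.}, 44:907--927, 2016.

\bibitem[Mania et~al.(2019)]{Mania2019}
H. Mania, J. Miller, L. Schmidt, M. Hardt, and B. Recht.
Model similarity mitigates test set overuse.
\emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Nakkiran and B{\l}asiok(2018)]{Nakkiran2018}
P. Nakkiran and J. B{\l}asiok.
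The generic holdout: Preventing false-discoveries in adaptive data science.
arXiv:1809.05596, 2018.

\bibitem[Rakhlin et~al.(2015)]{Rakhlin2015}
A. Rakhlin, K. Sridharan, and A. Tewari.
Sequential complexities and uniform martingale laws of large numbers.
\emph{Probab. Theory Related Fields}, 161:111--153, 2015.

\bibitem[Revuz and Yor(1999)]{Revuz1999}
D. Revuz and M. Yor.
\emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem[Robbins(1970)]{Robbins1970}
H. Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{Ann. Math. Statist.}, 41:1397--1409, 1970.

\bibitem[Russo and Zou(2016)]{Russo2016}
D. Russo and J. Zou.
Controlling bias in adaptive data analysis using information theory.
\emph{Artificial Intelligence and Statistics}, 2016.

\bibitem[Steinke and Ullman(2015)]{Steinke2015}
T. Steinke and J. Ullman.
Interactive fingerprinting codes and the hardness of preventing false discovery.
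\emph{Conference on Learning Theory}, 2015.

\bibitem[Sun et~al.(2026)]{Sun2026}
X. Sun, Y. Zeng, Z. She, and X. Wang.
Which self-improvements should we trust? Reliable self-improvement when agents reuse their benchmarks.
arXiv:2609.33180, 2026.

\bibitem[Talagrand(2021)]{Talagrand2021}
M. Talagrand.
\emph{Upper and Lower Bounds for Stochastic Processes}. Springer, second edition, 2021.

\bibitem[Wang et~al.(2016)]{Wang2016}
Y.-X. Wang, J. Lei, and S. E. Fienberg.
A minimax theory for adaptive data analysis.
arXiv:1602.04287, 2016.

\bibitem[Westfall and Young(1993)]{Westfall1993}
P. H. Westfall and S. S. Young.
\emph{Resampling-Based Multiple Testing}. Wiley, 1993.

\bibitem[Zrnic and Hardt(2019)]{Zrnic2019}
T. Zrnic and M. Hardt.
Natural analysts in adaptive data analysis.
\emph{International Conference on Machine Learning}, 2019.

\end{thebibliography}

\appendix

\section{Proofs}

We write $N$ for a standard normal variable and use the following standard facts \citep{Boucheron2013,Revuz1999}.
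\begin{itemize}
\item \emph{Normal tails.}
We have $2\Pb(x)\le e^{-x^2/2}$ for $x\ge0$, and $2\Pb(x)\ge e^{-x^2}$ for $x\ge2$.
\item \emph{Ville's inequality.}
A nonnegative supermartingale with constant initial value $M_0$ ever reaches $x>0$ with probability at most $M_0/x$.
\item \emph{Gaussian concentration and Poincar\'e inequalities.}
An $\ell$-Lipschitz function $F$ of a standard normal vector satisfies $\Pr(F-\E F\ge x)\le e^{-x^2/(2\ell^2)}$ for $x\ge0$.
A Lipschitz function $\psi$ on $\R$ satisfies $\Var\psi(N)\le\E\psi'(N)^2$.
\item \emph{Brownian motion.}
A square-integrable functional of a Brownian motion $B$ equals its mean plus $\int H\,dB$, for some predictable $H$ with $\E\int H^2<\infty$.
A continuous martingale $M$ with $M_0=0$ can be written as $M_s=\tilde B_{\langle M\rangle_s}$ for a Brownian motion $\tilde B$ on an enlarged space.
For $\ell\ge0$, the reflection principle gives $\Pr(\max_{s\le r^2}\tilde B_s>\ell)=2\Pb(\ell/r)$.
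\end{itemize}

\begin{lemma}
\label{lem:innov}
Consider any developer with binary or full reports, and let $\F_t$ be generated by its seed and $\xi_{1:t}$.
Then $u_{1:t}$ is $\F_{t-1}$-measurable.
If $f$ is a vector determined by $u_{1:t}$ and orthogonal to $e_1,\dots,e_{t-1}$, then $\ip fg$ is $N(0,\|f\|^2)$ given $\F_{t-1}$.
In particular, $\xi_t$ is standard normal given $\F_{t-1}$.
\end{lemma}

\begin{proof}
Fix the seed.
By \eqref{eq:decomp} and induction, the first $t-1$ reports are functions of $\xi_{1:t-1}$.
Hence $u_t=U_t(\xi_{1:t-1})$ for some function $U_t$.
Fix a path $w_{1:t}$, with Gram--Schmidt vectors $e^w_s$ and corresponding vector $f^w$, and put $\eta_s=\ip{e^w_s}g$.
By induction on $s$,
\[
\{u_{1:t}=w_{1:t}\}=\{U_s(\eta_{1:s-1})=w_s\text{ for all }s\le t\}.
\]
This event is determined by $\eta_{1:t-1}$, and on it $\xi_{1:t-1}=\eta_{1:t-1}$ and $f=f^w$.
By orthogonality, $\ip{f^w}g$ is independent of $\eta_{1:t-1}$.
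Summing over the finitely many paths proves the claim.
\end{proof}

\begin{lemma}
\label{lem:minor}
For each path $\bu\in\U^t$, $t\le T$, let $v(\bu)\in\R^t$ be any unit vector and let $\beta(\bu)\in\R$.
Let $\xi_1,\dots,\xi_T$ be independent standard normals.
Suppose that every strategy that chooses $u_t$ as a measurable function of $\xi_{1:t-1}$ satisfies
\begin{equation}
\Pr\big(\ip{v(u_{1:t})}{\xi_{1:t}}>\beta(u_{1:t})\text{ for some }t\le T\big)\le\tfrac12 .
\label{eq:hyp}
\end{equation}
Then $\beta\ge0$, and there is a random forecast $h$ such that, for all $\bu$ and $r>0$,
\[
\Pr\big(\|v(\bu)-h[\bu]\|\le r\big)\ge2\,\Pb\big((\beta(\bu)+1)/r\big).
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:hyp} to constant strategies shows that $\beta\ge0$.

\emph{Step 1: the value function.}
For $y\in\R^T$, define
\begin{align*}
W_T(u_{1:T},y)&=\max_{t\le T}\big\{\ip{v(u_{1:t})}{y_{1:t}}-\beta(u_{1:t})\big\},\\
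W_{t-1}(u_{1:t-1},y_{1:t-1})&=\max_{u_t\in\U}\E\,W_t\big(u_{1:t},(y_{1:t-1},N)\big).
\end{align*}
By backward induction, each $W_t$ is convex and $1$-Lipschitz in $y_{1:t}$.
It is at least the expected value of $W_T$ under any nonanticipating continuation of the path.
In particular,
\begin{equation}
W_t(u_{1:t},y_{1:t})\ge\ip{v(u_{1:t})}{y_{1:t}}-\beta(u_{1:t}).
\label{eq:dom}
\end{equation}

\emph{Step 2: the constant $W_0$ is at most one.}
Let $u^*$ be the strategy that picks a maximizer at each step, with ties broken in a fixed order.
Then $X_t=W_t(u^*_{1:t},\xi_{1:t})$ is a square-integrable martingale with $X_0=W_0$.
Let $\nu\in\R^T$ be the vector $v(u^*_{1:j})$, padded with zeros, at the first index $j$ that attains the maximum defining $X_T$.

Fix $t$ and $\xi_{1:t}$, and put $\psi(x)=W_t(u^*_{1:t},(\xi_{1:t-1},x))$.
Let $\xi^x$ be $\xi$ with its $t$-th coordinate replaced by $x$.
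The later choices of $u^*$, still computed from $\xi$, form a nonanticipating continuation.
Therefore
\[
\psi(x)\ge\E\big[W_T(u^*,\xi^x)\mid\xi_{1:t}\big]
\ge\E\big[X_T+\nu_t(x-\xi_t)\mid\xi_{1:t}\big]
=\psi(\xi_t)+(x-\xi_t)\,\E[\nu_t\mid\xi_{1:t}].
\]
The convex function $\psi$ depends only on $\xi_{1:t-1}$, so it is almost surely differentiable at $\xi_t$.
The display shows that $\psi'(\xi_t)=\E[\nu_t\mid\xi_{1:t}]$.
The Poincar\'e and Jensen inequalities give $\E(X_t-X_{t-1})^2\le\E\nu_t^2$.
Summing over $t$ gives $\Var X_T\le\E\|\nu\|^2=1$.
If $W_0>1$, Cantelli's inequality would give $\Pr(X_T\le0)\le1/(1+W_0^2)<1/2$, contradicting \eqref{eq:hyp}.

\emph{Step 3: the forecast.}
Let $B$ be a Brownian motion on $[0,T]$, and put $y_t=B_t-B_{t-1}$.
For each $\bu\in\U^t$, martingale representation on $[t-1,t]$ gives
\begin{equation}
W_t(\bu,y_{1:t})=\E\big[W_t(\bu,y_{1:t})\mid y_{1:t-1}\big]+\int_{t-1}^tH_s^{\bu}\,dB_s .
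\label{eq:rep}
\end{equation}
Define $h(\bu)=\int_{t-1}^tH^{\bu}_s\,ds$.
One Brownian motion is used for all paths, so this defines a random forecast.

\emph{Step 4: its accuracy.}
Fix $\bu=u_{1:t}$ and put $\ell=\beta(\bu)+1$.
The conditional expectation in \eqref{eq:rep} is at most $W_{t-1}(u_{1:t-1},y_{1:t-1})$.
Iterating this, and using \eqref{eq:dom} and Step 2, we obtain almost surely
\[
\ip{v(\bu)}{y_{1:t}}-\beta(\bu)\le1+\sum_{j=1}^t\int_{j-1}^jH_s^{u_{1:j}}\,dB_s .
\]
Put $K_s=v_j(\bu)-H_s^{u_{1:j}}$ for $s\in(j-1,j]$, and let $M_s=\int_0^sK\,dB$.
The display says that $M_t\le\ell$.
Since $M$ is a continuous square-integrable martingale, it follows that $M_s\le\ell$ for all $s\le t$.
Jensen's inequality on each unit interval gives
\[
\langle M\rangle_t=\int_0^tK_s^2\,ds\ge\|v(\bu)-h[\bu]\|^2 .
\]
Write $M_s=\tilde B_{\langle M\rangle_s}$.
Then $\tilde B\le\ell$ on $[0,\langle M\rangle_t]$.
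So if $\tilde B$ exceeds $\ell$ by time $r^2$, we must have $\langle M\rangle_t\le r^2$.
The former event has probability $2\Pb(\ell/r)$.
\end{proof}

\begin{lemma}
\label{lem:eval}
If $\ell\ge1$ and $\Pi(\bu,r)\ge2\Pb(\ell/r)$ for all $r>0$, then
\[
c_\Pi(\bu)\le C\Big\{\ell\log\big(2+\sqrt T/\ell\big)+\sqrt{\log(1/\alpha)}\Big\}.
\]
\end{lemma}

\begin{proof}
For $k\ge1$ we have $2^k\ell\ge2$, so $\Pi(\bu,2^{-k})\ge\exp(-4^k\ell^2)$.
The $k$-th term of \eqref{eq:rule}, including its factor $6$, is thus at most $6\sqrt2\,\ell+6\cdot2^{-k}\sqrt{\log(2^{k+2}/\alpha)}$.
The second parts sum to at most $C\sqrt{\log(1/\alpha)}$.
Take $m=\max\{0,\lceil\log_2(\sqrt T/\ell)\rceil\}$, for which $2^{-m}\chi\le\ell+\sqrt{2\log(2/\alpha)}$.
\end{proof}

\begin{lemma}
\label{lem:bit}
Let $\tau=2L$, and let $S$ be uniform on $[-L,L]$.
There is a randomized function of $S$ and the bit $\mathbf 1\{x>S\}$ whose output is exactly $N(x,\tau^2)$ for every $x\in[-L,L]$.
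\end{lemma}

\begin{proof}
Let $\phi$ be the $N(0,\tau^2)$ density.
Let $k_+(s,y)$ and $k_-(s,y)$ be the positive and negative parts of $\partial_s\phi(y-s)$.
Each has integral $\phi(0)$ in $y$.
For $|x|\le L$,
\begin{equation}
\phi(y-x)=R(y)+\int_{-L}^xk_+(s,y)\,ds+\int_x^Lk_-(s,y)\,ds,
\label{eq:channel}
\end{equation}
where $R(y)=\phi(y+L)-\int_{-L}^Lk_-(s,y)\,ds$.
We have $R(y)=\phi(y+L)$ for $y>L$ and $R(y)=\phi(y-L)$ for $y<-L$.
For $|y|\le L$,
\[
R(y)=\phi(y+L)+\phi(y-L)-\phi(0)\ge(2e^{-1/2}-1)\phi(0)>0 .
\]
Integrating \eqref{eq:channel} shows that $R$ has mass $1-q$, where $q=2L\phi(0)<1$.
With probability $1-q$, draw the output from the density $R/(1-q)$.
Otherwise, draw it from $k_+(S,\cdot)/\phi(0)$ if the bit is one and from $k_-(S,\cdot)/\phi(0)$ if it is zero.
By \eqref{eq:channel}, the output has density $\phi(\cdot-x)$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:simple}]
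A false approval at time $t$ requires $\eps_t>c(u_{1:t})$.
By Lemma~\ref{lem:innov}, $\|\xi_{1:T}\|\le\chi$ with probability $1-\alpha/2$.
On this event, \eqref{eq:decomp} gives $\eps_t\le\ip{w}{\xi_{1:t}}+\chi\|v(u_{1:t})-w\|$ for all $t$ and all $w\in\R^t$.
The vector $(\ip{v^0_t}{\xi_{1:t}})_{t\le T}$ is $N(0,\Sigma^0)$, so \eqref{eq:filed} is valid.

For \eqref{eq:markov}, put $X_t=\ip{\hat v_t}{\xi_{1:t}}$ and $x=1+\sqrt{2\log(2T/\alpha)}$.
It suffices to show that $\Pr(\max_tX_t\ge x)\le\alpha/2$.
With $X_0=0$ and $\rho_1=0$, we have $X_t=\rho_tX_{t-1}+(1-\rho_t^2)^{1/2}\xi_t$, where $\rho_t$ is $\F_{t-1}$-measurable.
Let
\[
\lambda=1-\frac1x,\qquad F_t=e^{\lambda X_t^2/2},\qquad A=e^{(x-1)/2},\qquad
p_t=\frac{\rho_t^2}{1-\lambda(1-\rho_t^2)}\in[0,1].
\]
Direct calculation gives $\{1-\lambda(1-\rho_t^2)\}^{-1}=1+(1-p_t)(x-1)$.
Hence the Gaussian integral gives
\[
\E[F_t\mid\F_{t-1}]=F_{t-1}^{p_t}\sqrt{1+(1-p_t)(x-1)}
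\le F_{t-1}^{p_t}A^{1-p_t}\le\max(F_{t-1},A)\le F_{t-1}+A-1,
\]
where the last step uses $F_{t-1},A\ge1$.
So $F_t+(T-t)(A-1)$ is a nonnegative supermartingale with initial value at most $TA$.
By Ville's inequality,
\[
\Pr\big(\max_tX_t\ge x\big)\le TAe^{-\lambda x^2/2}=Te^{-(x-1)^2/2}=\alpha/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:forecast}]
Let $\Pi_0$ be the point mass at the zero forecast.
For $k\ge1$, let $\Pi_k=\Pi$ and $d_k=3\cdot2^{-k}$.
For forecasts $h$ and $h'$, put $\Delta_t=h[u_{1:t}]-h'[u_{1:t}]$.
By Lemma~\ref{lem:innov}, $\exp(\lambda\ip{\Delta_t}{\xi_{1:t}}-\lambda^2\|\Delta_t\|^2/2)$ is a martingale for each $\lambda$.
Averaging over $\lambda\sim N(0,d_k^{-2})$ gives the martingale
\[
E_t^k(h,h')=\frac{d_k}{\sqrt{d_k^2+\|\Delta_t\|^2}}
\exp\left(\frac{\ip{\Delta_t}{\xi_{1:t}}^2}{2(d_k^2+\|\Delta_t\|^2)}\right).
\]
Thus $M_t=\sum_{k\ge1}2^{-k}\iint E_t^k(h,h')\,d\Pi_k(h)\,d\Pi_{k-1}(h')$ is a nonnegative martingale with $M_0=1$.
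With probability at least $1-\alpha$, we have both $\max_tM_t\le2/\alpha$ and $\|\xi_{1:T}\|\le\chi$.
We work on this event.

Fix $t$, write $\bu=u_{1:t}$, and take any $m$ for which the expression in \eqref{eq:rule} is finite.
For $0\le k\le m$, let $\mathcal B_k=\{h:\|v(\bu)-h[\bu]\|\le2^{-k}\}$.
Let $\bar h_k$ be the mean of $h[\bu]$ under $\Pi_k$ conditioned on $\mathcal B_k$.
Then $\Pi_0(\mathcal B_0)=1$, $\bar h_0=0$ and $\|v(\bu)-\bar h_m\|\le2^{-m}$.

For $1\le k\le m$, the set $\mathcal B_k\times\mathcal B_{k-1}$ has $\Pi_k\otimes\Pi_{k-1}$-measure at least $\Pi(\bu,2^{-k})^2$.
On this set $\|\Delta_t\|\le d_k$, so $E_t^k\ge2^{-1/2}\exp(\ip{\Delta_t}{\xi_{1:t}}^2/(4d_k^2))$.
Jensen's inequality yields
\[
\frac2\alpha\ge M_t\ge2^{-k-1/2}\,\Pi(\bu,2^{-k})^2
\exp\left(\frac{\ip{\bar h_k-\bar h_{k-1}}{\xi_{1:t}}^2}{4d_k^2}\right),
\]
and therefore
\[
|\ip{\bar h_k-\bar h_{k-1}}{\xi_{1:t}}|\le6\cdot2^{-k}\sqrt{\log\frac{2^{k+2}}{\alpha\,\Pi(\bu,2^{-k})^2}} .
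\]
Finally, $\eps_t=\ip{v(\bu)-\bar h_m}{\xi_{1:t}}+\sum_{k=1}^m\ip{\bar h_k-\bar h_{k-1}}{\xi_{1:t}}$, and the first term is at most $2^{-m}\chi$ in absolute value.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:power}]
Every path in \eqref{eq:tree} has correlations $\rho^{|s-t|}$, so its loadings are deterministic.
By Lemma~\ref{lem:innov}, with the coins as the seed, each $\eps_t$ is standard normal under any of the procedures.
The event $\mathcal E=\{\max_t|\eps_t|<z\}$ therefore has probability at least $1-Te^{-z^2/2}\ge1-1/T$.

Both of our rules have thresholds at most $z$, so on $\mathcal E$ they approve every beneficial submission.
The coin at the current node is independent of the past, so $T/2$ submissions are beneficial on average.
This proves the first claim.

\emph{Weights of an SRGP.}
Let $z_a\in(-\infty,\infty]$ be the SRGP's threshold at node $a$, and let $w_a$ be the weight that the node holds when it is tested.
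Neither depends on the coins.
A node receives weight only from the last approved node in its history, so the edges form a forest.
The initial weights sum to at most one, as do the weights of the edges leaving any node.
Hence the $w_a$ sum to at most one over any set that meets each directed path of the forest at most once.
The nodes of a given depth form such a set, so $\sum_aw_a\le T$.

Let $w_a^+$ be the total weight of $a$ and of the nodes denied since the last approval in its history.
These nodes also form such a set, so $w_a^+\le1$.
Each node contributes to at most $T$ of these totals, so $\sum_aw_a^+\le T^2$.

\emph{Thresholds of an SRGP.}
We claim that $z_a\ge0$ for all $a$, and that
\begin{equation}
\Pb(\sqrt2\,z_a)\le w_a^+
\label{eq:cheap}
\end{equation}
for all but $C'_\rho T$ nodes, where $C'_\rho$ depends only on $\rho$.
For \texttt{bonfSRGP}, $\Pb(z_a)=\alpha w_a$.
The threshold of \texttt{fsSRGP} must satisfy one constraint for each subset of the earlier nodes in the current run, and the constraint for the empty subset is $\Pb(z_a)\le\alpha w_a^+$.
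The claim follows in both cases.

The threshold of \texttt{presSRGP} satisfies $\Pr(\mathcal A,\ \ip{u_a}g\ge z_a)\le\alpha w_a$, where $\mathcal A$ is an event of probability at least $1-\alpha$ determined by the errors of the prespecified models.
Thus $\Pb(z_a)\le2\alpha$, and $z_a\ge0$.
Let $P$ be the orthogonal projection onto the span of the prespecified directions, which has rank at most $T$.
The event $\mathcal A\cap\{\ip{Pu_a}g\ge0\}$ has probability at least $1/4$ and is independent of $\ip{u_a-Pu_a}g$.
If $\|Pu_a\|^2\le1/2$, it follows that $\frac14\Pb(\sqrt2z_a)\le\alpha w_a$, which implies \eqref{eq:cheap}.

To count the remaining nodes, choose an integer $D\ge1$ with $\rho^D\le1/4$.
Up to a remainder of norm at most $1/4$, $u_a$ is a combination, with coefficients in $[0,1]$, of the vectors $b_{a'}$ at $a$ and its nearest $D-1$ ancestors.
If $\|Pu_a\|^2>1/2$, one of these has $\|Pb_{a'}\|\ge1/(3D)$.
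Since $\sum_{a'}\|Pb_{a'}\|^2\le T$, there are at most $9D^2T$ such nodes $a'$.
Each accounts for fewer than $2^D$ nodes $a$, which proves the claim.

\emph{Counting approvals.}
Call $a$ \emph{cheap} if $z_a\le3z$.
By \eqref{eq:cheap}, the number of cheap nodes is at most
\[
Q=C'_\rho T+T^2/\Pb(3\sqrt2\,z),
\]
and $\log Q=O_\rho(\log(T/\alpha))$.
On $\mathcal E$, every approved node is beneficial and cheap.
If $\mathcal E$ holds and there are more than $k$ approvals, then some cheap node has exactly $k$ approvals in its history, all at beneficial nodes.
For a given node, the coins allow this with probability at most $2^{-k}$.
The expected number of approvals is therefore at most
\[
T\Pr(\mathcal E^c)+\sum_{k\ge0}\min(1,Q2^{-k})\le\log_2Q+4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
A developer with full reports who always takes $\theta_t=0$ can implement any strategy that chooses $u_t$ from $\xi_{1:t-1}$.
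If $u_s$ is outside the span of its predecessors, it recovers $\xi_s$ from \eqref{eq:decomp}.
Otherwise $\xi_s$ is a spare coordinate that enters no statistic, so the developer can generate it privately without changing the joint law.
For this developer, $\eps_t>\bar c(u_{1:t})$ causes a false approval.
By Lemma~\ref{lem:innov}, condition \eqref{eq:hyp} thus holds with $\beta=\bar c$.
Lemma~\ref{lem:minor} gives \eqref{eq:lower}, with $\Pi$ the law of $h$.

A constant strategy shows that $\bar c(\bu)\ge\Pb^{-1}(\alpha)$.
For $\alpha\le1/8$, this implies that $1$ and $\sqrt{\log(1/\alpha)}$ are both at most $C\bar c(\bu)$.
Lemma~\ref{lem:eval} with $\ell=\bar c(\bu)+1$ now gives \eqref{eq:complete}.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:gap}]
\emph{Construction.}
For large $J$, take a complete $4$-ary tree with levels $0,\dots,J-1$.
Number its nodes $1,\dots,T-1$ in post-order, so that $T-1=(4^J-1)/3$ and each subtree is an interval ending at its root.
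Let $k(t)$ be the level of node $t$.
Given signs $\sigma\in\{-1,1\}^{T-1}$, let $\bar\sigma_t$ be the product of the signs at $t$ and at all its ancestors.
With orthonormal $b_1,\dots,b_{T-1}$, define the \emph{special} path for $\sigma$ by
\[
u_1=b_1,\qquad u_t=\sigma_{t-1}b_t\quad(1<t<T),\qquad
u_T=\gamma\sum_{t<T}4^{-k(t)}\bar\sigma_tu_t .
\]
Here $\gamma=(\sum_{k<J}4^{-k})^{-1/2}\in[\sqrt3/2,1]$.
The prefix $u_{1:t+1}$ determines, and is determined by, $\sigma_{1:t}$.
The loading of $u_T$ on $\xi_t$ is $\gamma4^{-k(t)}\bar\sigma_t$.
Let $\U$ consist of all directions that occur.
Let $c=\chi$, except at time $T$ on special paths, where $c$ equals
\[
c^*=\sqrt{(8/3)\log J}+6+\sqrt{(8/3)\log(2/\alpha)} .
\]

\emph{The rule is valid.}
The threshold $\chi$ is exceeded by some error with probability at most $\alpha/2$.
For any developer, read $\sigma_t$ from $u_{1:t+1}$ if this is a prefix of a special path, and set $\sigma_t=1$ otherwise.
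Then $\sigma_t$ is $\F_t$-measurable.
Define
\[
X_t=\sigma_t\Big(\xi_t+\frac14\sum_{s\text{ child of }t}X_s\Big).
\]
On special paths, $\eps_T=\gamma X_{T-1}$.

Let $Y_0=0$ and $Y_j=|V_j|$, where $V_j$ is $N$ plus the average of four copies of $Y_{j-1}$, all independent.
We claim that if the subtree of $t$ has $j$ levels, then $|X_t|$ is stochastically at most $Y_j$, conditionally on the past before that subtree starts.
For leaves this is immediate.
Otherwise, the subtrees of the four children occupy successive intervals.
By induction and successive conditioning, $\sum_s|X_s|$ is dominated by a sum of four independent copies of $Y_{j-1}$.
The claim follows because $\xi_t$ is independent of $\F_{t-1}$ and $|x+N|$ is stochastically increasing in $|x|$.

The variables $V_j$ and $Y_j$ are functions of independent standard normals with squared Lipschitz constant at most $1+\frac14+\frac1{16}+\dots=\frac43$.
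Put $\mu_j=\E Y_j$, so that $\E V_j=\mu_{j-1}$.
By Gaussian concentration,
\[
0\le\mu_j-\mu_{j-1}=2\,\E\max(-V_j,0)\le2\int_0^\infty e^{-3(\mu_{j-1}+x)^2/8}\,dx\le3e^{-3\mu_{j-1}^2/8}.
\]
Each increment is at most $3$, and at most $3/J$ once $\mu_{j-1}\ge\sqrt{(8/3)\log J}$.
Hence $\mu_J\le\sqrt{(8/3)\log J}+6$.
Concentration now gives $\Pr(|X_{T-1}|>c^*)\le\Pr(Y_J>c^*)\le\alpha/2$, so $c$ is valid.

\emph{Every forecast rule is large on some special path.}
Draw $\sigma$ uniformly, and let $\bu$ be its special path.
Fix a forecast $h$ and a level $k$, and condition on the signs at the other levels.
At a node $t$ of level $k$, the value $h(u_{1:t})$ depends only on $\sigma_{1:t-1}$, while $\bar\sigma_t$ is a known multiple of $\sigma_t$.
The events $\{\bar\sigma_t\ne\sign h(u_{1:t})\}$, with $\sign 0=1$, are therefore $4^k$ independent fair coin flips.
By Hoeffding's inequality, at least a quarter of them occur except with probability $e^{-4^k/8}$.
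When they do, $\|v(\bu)-h[\bu]\|\ge\gamma2^{-k-1}>2^{-k-2}$.

For any $\Pi$, it follows that $\E\,\Pi(\bu,2^{-k-2})\le e^{-4^k/8}$.
Since $\sum_{k\ge2}e^{-4^k/16}<1$, Markov's inequality yields a special path with
\[
\Pi(\bu,2^{-k-2})\le e^{-4^k/16}\qquad\text{for all }2\le k<J .
\]
For this path, each term of \eqref{eq:rule} with index $4,\dots,J+1$ contributes at least $6/(4\sqrt8)>1/2$.
If $m>J/2$, these terms contribute at least $J/4-2$.
If $m\le J/2$, then $2^{-m}\chi\ge2^{-J/2}\sqrt{T/2}\ge J$ for large $J$.
So $c_\Pi(\bu)\ge J/4-2$, whereas $c(\bu)=c^*=O_\alpha(\sqrt{\log J})$.
Since $J$ is of order $\log T$, the theorem follows.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:binary}]
We verify \eqref{eq:hyp} for the loadings $\tilde v$ and the boundary $\beta=\bar c/\omega+L$.

\emph{An ideal experiment.}
Suppose that $Y_t=\eps_t+\tau\zeta_t$ is observed after step $t$.
Let $\tilde\xi_t$ be the innovations of $Y_t/\omega$, so that $Y_t/\omega=\ip{\tilde v(u_{1:t})}{\tilde\xi_{1:t}}$.
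They can be computed from the observations, because $\Sigma+\tau^2I$ is invertible.
Fix any strategy that chooses $u_t$ from $\tilde\xi_{1:t-1}$, and put
\[
m_t=\omega\sum_{s<t}\tilde v_s(u_{1:t})\,\tilde\xi_s .
\]
The earlier Gram--Schmidt vectors do not involve $\zeta_t$.
So, as linear forms in $(g,\zeta)$, both $\eps_t$ and $Y_t$ have projection $m_t$ on the span of those vectors.
By Lemma~\ref{lem:innov}, given $\tilde\xi_{1:t-1}$, the differences $\eps_t-m_t$ and $Y_t-m_t$ are centered normal with variances at most $1$ and $\omega^2$.
Therefore
\begin{equation}
\Pr\big(\max_t|\eps_t-m_t|>L\big)\le\tfrac1{16},\qquad
\Pr\big(\max_t(Y_t-m_t)>\omega L\big)\le\tfrac1{16}.
\label{eq:resid}
\end{equation}
Let $t^*$ be the first time at which $m_t>\bar c(u_{1:t})$, with $t^*=\infty$ if there is none.
The event $\{t^*=t\}$ is determined by $\tilde\xi_{1:t-1}$, so
\begin{equation}
\Pr\big(t^*\le T,\ \eps_{t^*}>\bar c(u_{1:t^*})\big)\ge\tfrac12\Pr(t^*\le T).
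\label{eq:strike}
\end{equation}

\emph{Simulation from binary reports.}
A developer with binary reports runs the same strategy on simulated values of $Y_t$.
At each time $t<t^*$, it draws $S_t$ uniformly from $[-L,L]$ and submits $u_t$ with
\[
\theta_t=c(u_{1:t},a_t)-m_t-S_t .
\]
The report is then $\mathbf 1\{\eps_t-m_t>S_t\}$.
The developer applies Lemma~\ref{lem:bit} and adds $m_t$ to the output.
Given $g$ and the past, the result is $N(\eps_t,\tau^2)$ whenever $|\eps_t-m_t|\le L$.
At time $t^*$, it submits $u_{t^*}$ with $\theta_{t^*}=0$.

The simulated and ideal experiments can be coupled, with the same $g$, to agree up to the submission at time $t^*$ unless the first event in \eqref{eq:resid} occurs.
When they agree, the event in \eqref{eq:strike} produces a false approval.
Validity thus gives $\frac12\Pr(t^*\le T)-\frac1{16}\le\alpha\le\frac18$, so $\Pr(t^*\le T)\le\frac38$ in the ideal experiment.
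Together with the second bound in \eqref{eq:resid}, this yields
\[
\Pr\big(Y_t/\omega>\bar c(u_{1:t})/\omega+L\text{ for some }t\big)\le\tfrac38+\tfrac1{16}<\tfrac12 ,
\]
which is \eqref{eq:hyp}.

Lemma~\ref{lem:minor} now gives the first assertion.
Lemma~\ref{lem:eval}, applied to the perturbed statistics with $\ell=\bar c(\bu)/\omega+L+1\ge1$, gives
\[
\omega\,\tilde c_\Pi(\bu)\le C\Big\{\big(\bar c(\bu)+\omega(L+1)\big)\log(2+\sqrt T)+\omega\sqrt{\log(1/\alpha)}\Big\}.
\]
The second assertion follows because $\omega$ and $L$ are $O(\sqrt{\log T})$, and because a constant strategy again shows that $\bar c\ge0$.
\end{proof}

\end{document}
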